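# Asymptotic Errors Beyond Rotational Invariance

Claude

*Autonomous unpublished manuscript*

## (or: No Design Beats Kabashima's Replica Formula by More Than a Factor of Two)

**Abstract.** Kabashima's replica formula describes convex generalized linear models with rotationally invariant data, and shows that a good choice of spectrum lowers the reconstruction error. We ask how much further the error can fall when both the data matrix and the estimator are arbitrary. For Gaussian weights and any teacher with a log-concave likelihood, we prove a finite-size lower bound in terms of the scalar function that governs the replica equations. It implies that, to reach a mean squared error $E$, every design needs at least $1/(2-E)$ times the number of samples predicted for i.i.d. Gaussian data. We then optimize Kabashima's formula over all spectra, convex losses and convex penalties. The resulting curve cannot be improved at aspect ratios $\alpha\le1$. Above $\alpha=1$, we construct designs that do improve on it, by factors arbitrarily close to two. The proof rests on a correlation inequality for log-concave likelihoods.

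## 1 Introduction

### 1.1 Background and motivation

A vector $\mathbf x_0\in\mathbb R^N$ is to be reconstructed from $M=\alpha N$ conditionally independent labels, produced by a teacher
$$y_\mu\sim P(\,\cdot\mid \mathbf f_\mu^\top\mathbf x_0),\tag{1}$$
where the $\mathbf f_\mu$ are the rows of a data matrix $\mathbf F$. Gerbelot, Abbara and Krzakala [GAK20] study the student
$$\hat{\mathbf x}\in\arg\min_{\mathbf x}\ \{g(\mathbf F\mathbf x,\mathbf y)+f(\mathbf x)\},\tag{2}$$
with $f,g$ convex and separable. They take $\mathbf F=\mathbf{UDV}^\top$ with independent Haar matrices $\mathbf U,\mathbf V$. Under regularity assumptions, their Theorem 1 gives the asymptotic error of (2) through equations first derived by Kabashima [Kab08].

In their experiments, row-orthogonal matrices outperform Gaussian ones, and their discussion proposes using the equations to locate the limits of reconstruction. The equations, however, only see the spectrum. They do not exclude that a matrix with well-chosen singular vectors, decoded in some other way, does far better. We determine how much better it can do. The quantity of interest is the error of the best possible estimator,
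$$\mathcal E(\mathbf F)=\tfrac1N\operatorname{mmse}(\mathbf x_0\mid\mathbf y),\qquad \operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2 .$$

### 1.2 Main contributions

- We bound $\mathcal E(\mathbf F)$ from below for every matrix, every size and every log-concave teacher (Theorem 1). As a result, no design saves more than a factor $2-E$ in samples over i.i.d. Gaussian data (Corollary 1).
- We compute the best learning curve that Kabashima's formula can produce (Theorem 2). For $\alpha\le1$ it is optimal among all designs and estimators.
- We show by examples that neither the factor two nor the threshold $\alpha=1$ can be improved (Theorem 3).

### 1.3 Related work

The effect of the spectrum has been studied within invariant ensembles. Ma, Xu and Maleki [MXM21] show that flat spectra are best for expectation propagation when a certain scalar function is monotone. Our Lemma 1 verifies their condition for every log-concave teacher. Tan, Yang and Rush [TYR26] obtain spectrum-dependent limits for convex penalties in linear regression, extending [CM22], and Zhang et al. [ZJVM26] analyze Bayesian message passing for invariant generalized linear models. Theorem 2 belongs to this line of work. Its proof adapts the Cauchy–Schwarz arguments of [CM22, TPT20] and the optimal losses of [AG16, AKLZ20].

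Less is known for arbitrary matrices. Shevchenko et al. [SKHM22] optimize the matrix for odd activations, but only for linear decoders. The van Trees inequality [GL95] and the minimax bounds of [LC20] allow any estimator, but they involve the Fisher information, which is infinite for the sign teacher and for quantizers. Counting the cells of a hyperplane arrangement [JLBB13] handles the sign teacher, with a weaker constant than ours. We know of no earlier bound that compares every design with the replica curve at every aspect ratio.

Two ideas in the proof are borrowed. Revealing a Gaussian observation of the signal is the basic step of stochastic localization [EM22], and its effect is controlled by the linear estimator, as in [GWSV11]. The correlation inequality (Lemma 2) is classical under a monotone likelihood ratio [Leh66]. We have not found it under log-concavity alone.

## 2 Background on Kabashima's formula

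### 2.1 The fixed point equations

Normalize $\mathbb E x_0^2=1$, and let $\lambda$ follow the limiting spectrum of $\mathbf F^\top\mathbf F$. We write the equations for rows of asymptotic norm one, so that $\mathbb E\lambda=\alpha$ and $\mathbb P(\lambda>0)\le\alpha$. Any other norm $r$ can be absorbed into $P$ and $g$.

Let $z_0,\xi$ be independent standard Gaussians, with $\xi$ independent of $x_0$, and let $y\sim P(\cdot\mid z_0)$. Write $\eta_h$ for the proximal operator of $h$, and set
$$H_x=\frac{\hat m_{1x}x_0+\sqrt{\hat\chi_{1x}}\,\xi}{\hat Q_{1x}},\quad H_z=\frac{\hat m_{1z}z_0+\sqrt{\hat\chi_{1z}}\,\xi}{\hat Q_{1z}},\quad X=\eta_{f/\hat Q_{1x}}(H_x),\quad Z=\eta_{g(\cdot,y)/\hat Q_{1z}}(H_z).$$
Put $R=(\hat Q_{2x}+\lambda\hat Q_{2z})^{-1}$, $A=\hat m_{2x}+\lambda\hat m_{2z}$ and $B=\hat\chi_{2x}+\lambda\hat\chi_{2z}+A^2$. The system in Theorem 1 of [GAK20] is
$$(\chi_x,m_x,q_x)=\mathbb E\big(\eta'(H_x)/\hat Q_{1x},\ x_0X,\ X^2\big)=\mathbb E\,(R,\ AR,\ BR^2),\tag{3a}$$
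$$(\chi_z,m_z,q_z)=\mathbb E\big(\eta'(H_z)/\hat Q_{1z},\ z_0Z,\ Z^2\big)=\alpha^{-1}\,\mathbb E\,\lambda(R,\ AR,\ BR^2),\tag{3b}$$
together with, for each of the indices $x$ and $z$,
$$\hat Q_1+\hat Q_2=1/\chi,\qquad \hat m_1+\hat m_2=m/\chi,\qquad \hat\chi_1+\hat\chi_2=(q-m^2)/\chi^2.\tag{3c}$$
A *solution* has finite parameters, with $\hat Q_1,\chi,q_x>0$ and $\hat\chi_1\ge0$. It predicts the reconstruction angle $\cos^2\theta=m_x^2/q_x$. After optimal rescaling of $\hat{\mathbf x}$, the mean squared error is $\sin^2\theta$.

### 2.2 A scalar function of the teacher

For $r\ge0$ and $V\in(0,1]$, let $\zeta,\xi$ be independent standard Gaussians. Set $z=\sqrt{1-V}\,\zeta+\sqrt V\xi$ and draw $y\sim P(\cdot\mid rz)$. Define
$$G_r(V)=\mathbb E\big[\mathbb E[\xi\mid y,\zeta]^2\big],\qquad e_r(V)=V\big(1-G_r(V)\big)=\operatorname{mmse}(z\mid y,\zeta).\tag{4}$$
Thus $G_r(V)$ is the fraction of a remaining variance $V$ that one label explains.

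For i.i.d. Gaussian data with rows of norm $r$, the Bayes-optimal error $E$ solves $\alpha G_r(E)=1-E$, under the regularity conditions of [BKM+19]. We use this fact only to interpret our results.

## 3 Main results

**Assumption 1.**

- (a) $\mathbf x_0\sim\mathcal N(0,\mathbf I_N)$. The matrix $\mathbf F$ is deterministic; a random one independent of $\mathbf x_0$ is handled by conditioning.
- (b) $P(y\mid z)$ is a density with respect to a $\sigma$-finite measure $\nu$, and $z\mapsto P(y\mid z)$ is log-concave for each $y$. It may take the value zero.
- (c) The allowed row norms form a finite set $\mathcal S\subset(0,\infty)$, and $G_r(1)>0$ for $r\in\mathcal S$.

Condition (b) covers the sign teacher, all interval quantizers, probit, logistic and Poisson regression, and additive log-concave noise. It also covers $y=\varphi(z+\sqrt\Delta\,\omega)$ with $\varphi$ nondecreasing, $\omega$ standard Gaussian and $\Delta>0$, since such a label reveals either a point or an interval containing $z+\sqrt\Delta\,\omega$. Condition (c) fixes the signal-to-noise ratio, and only serves to compare sample sizes.

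**Theorem 1 (Lower bound for arbitrary designs).** *Under (a) and (b), for all $M,N$, all $\mathbf F\in\mathbb R^{M\times N}$ and all $V\in(0,1]$,*
$$\frac1N\sum_{\mu=1}^M G_{\|\mathbf f_\mu\|}(V)\ \ge\ \frac{V\,(1-\mathcal E(\mathbf F))}{V+(1-V)\,\mathcal E(\mathbf F)}.\tag{5}$$
*Equality holds at $V=1$ if the rows are orthogonal.*

To compare (5) with the replica equations, we need the following properties.

**Lemma 1.** *For $r\in\mathcal S$, the function $G_r$ is continuous and nondecreasing, with values in $(0,1)$. The function $e_r$ is strictly increasing, and $e_r(0^+)=0$.*

*Proof.* See Appendix B. ∎

For $E\in(0,1)$, let $V_r(E)=e_r^{-1}(E)$ if $E<e_r(1)$, and $V_r(E)=1$ otherwise. Define three sample complexities:
$$\alpha_{\rm G}(E)=\min_{r\in\mathcal S}\frac{1-E}{G_r(E)},\qquad \alpha_{\rm K}(E)=\min_{r\in\mathcal S}\frac{1-E}{G_r(V_r(E))},$$
$$\alpha_{\rm opt}(E)=\inf\{M/N:\ \text{some }\mathbf F\in\mathbb R^{M\times N}\text{ with row norms in }\mathcal S\text{ has }\mathcal E(\mathbf F)\le E\}.$$
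The first is the Gaussian curve and the last is the true optimum. The next theorem identifies the second.

**Theorem 2 (The best curve in Kabashima's formula).** *Under Assumption 1, consider any spectrum with row norm in $\mathcal S$, and any proper closed convex $f$ and $g$. Every solution of (3) with $\sin^2\theta\le E$ has $\alpha\ge\alpha_{\rm K}(E)$. Equality is attained by a flat spectrum, a ridge penalty and a suitable convex loss. If $f$ is a ridge penalty, the prior of $x_0$ may be arbitrary.*

*Proof.* See Appendix C. ∎

**Corollary 1 (The factor two).** *Under Assumption 1, for every $E\in(0,1)$,*
$$\alpha_{\rm opt}(E)\ \ge\ \frac{\alpha_{\rm G}(E)}{2-E}\ \ge\ \frac{\alpha_{\rm K}(E)}{2-E}.\tag{6}$$
*Moreover, $\alpha_{\rm opt}(E)=\alpha_{\rm K}(E)$ whenever $\alpha_{\rm K}(E)\le1$.*

*Proof.* The right side of (5) decreases with $\mathcal E(\mathbf F)$. If $\mathcal E(\mathbf F)\le E$, taking $V=E$ gives $\alpha\max_rG_r(E)\ge(1-E)/(2-E)$. This is the first inequality. The second follows from $V_r(E)\ge E$ and Lemma 1.

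Let $r$ maximize $G_r(1)$, and put $\alpha_1=(1-E)/G_r(1)$. Then $\alpha_{\rm K}\ge\alpha_1$ by Lemma 1, and $\alpha_{\rm opt}\ge\alpha_1$ by (5) at $V=1$. If $\alpha_{\rm K}\le1$, then $\alpha_1\le1$, which means $E\ge e_r(1)$. Hence $\alpha_{\rm K}=\alpha_1$, and orthogonal rows of norm $r$ give $\alpha_{\rm opt}=\alpha_1$. ∎

Each statement in Corollary 1 is sharp.

**Theorem 3 (Designs that beat the formula).** *There are teachers satisfying Assumption 1 with the following properties.*

- (i) *For every $E\in(0,1)$, there is a teacher with $\mathcal S=\{1\}$ and $\alpha_{\rm G}(E)=(2-E)\,\alpha_{\rm opt}(E)$.*
- (ii) *For every integer $k\ge2$ and every $\delta\in(0,1)$, there are a teacher, a set $\mathcal S\subset[1-\delta,1]$ and an error $E$ such that*
$$\alpha_{\rm opt}(E)\le k,\qquad \alpha_{\rm K}(E)\ge\big(1+\sqrt{1-1/k}-\delta\big)\,k .$$
*For $k=2$ one may take $\mathcal S=\{1\}$.*
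- (iii) *For $y=\operatorname{sign}(z-b)$ with $b$ large enough and $\mathcal S=\{1\}$, we have $\alpha_{\rm opt}(E)<\alpha_{\rm K}(E)$ whenever $1<\alpha_{\rm K}(E)\le2$.*

*Proof.* See Appendix D. ∎

By (6) and (ii), the supremum of $\alpha_{\rm K}/\alpha_{\rm opt}$ over all problems satisfying Assumption 1 is exactly $2$. The designs in (ii) have a flat spectrum, and multiplying them on the right by a Haar matrix does not change their error. The whole gain therefore comes from the left singular vectors.

## 4 Examples

### 4.1 The sign teacher, dense and sparse

The experiments of [GAK20] use $\mathbf y=\operatorname{sign}(\mathbf F\mathbf x_0)$ with Gauss–Bernoulli weights. Let $\gamma$ and $\Phi$ be the standard Gaussian density and distribution function, and put
$$c=\frac1{\sqrt{2\pi}}\int\frac{\gamma(u)^2}{\Phi(u)\Phi(-u)}\,du\approx0.7206 .$$

**Corollary 2.** *Let the entries of $\mathbf x_0$ be independent, standard Gaussian with probability $\rho$ and zero otherwise. For any $\mathbf F$, the relative error $E=\operatorname{mmse}(\mathbf x_0\mid\mathbf y)/(\rho N)$ of the sign teacher satisfies*
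$$\alpha\sqrt E\ \ge\ \frac\rho c\cdot\frac{1-E}{2-E}.$$

*Proof.* See Appendix E. ∎

For $\rho=1$ and large $\alpha$, every design thus has $\sqrt E\ge(0.693-o(1))/\alpha$. Both $\alpha_{\rm G}$ and $\alpha_{\rm K}$ give $\sqrt E\sim1/(c\alpha)\approx1.388/\alpha$, which corresponds to the generalization error $0.44/\alpha$ of [OH91]. By comparison, counting at most $(e\alpha)^N$ cells and applying the Gaussian rate–distortion bound gives only $\sqrt E\ge1/(e\alpha)\approx0.368/\alpha$.

### 4.2 Smooth teachers

Suppose the rows have unit norm and $G_1(V)/V\to J$ as $V\to0$. For a regular teacher, $J$ is the mean Fisher information. Letting $V\to0$ in (5) gives $\mathcal E\ge1/(1+\alpha J)$, the van Trees bound. Theorem 1 therefore interpolates between that bound and the exact answer for orthogonal rows.

### 4.3 Discussion

The bounds transfer to the reconstruction angle. Every estimator satisfies $\mathbb E[\|\mathbf x_0\|\cos\theta]\le\sqrt{N(1-\mathcal E)}$, and $\mathbb E(\|\mathbf x_0\|-\sqrt N)^2\le2$. Hence $\mathbb E\cos\theta\le\sqrt{1-\mathcal E}+\sqrt{2/N}$.

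Condition (b) cannot be dropped from Theorem 1. For $y=z\bmod\ell$, we have $G_1(1)\to0$ as $\ell\to0$. Yet the three rows $(1,0)$, $(0,1)$, $(\cos1,\sin1)$ determine $\mathbf x_0\in\mathbb R^2$ exactly, because $1,\cos1,\sin1$ are linearly independent over $\mathbb Q$.

Theorem 2 is a statement about the solutions of (3). We do not use or reprove the convergence of (2) to those solutions, and our optimal loss need not satisfy the growth assumptions of [GAK20]. For the unbiased sign teacher, the best constant between $0.693$ and $1.388$ remains open. So does the largest gain over $\alpha_{\rm K}$ when all row norms are exactly equal, which we place between $1+1/\sqrt2$ and $2$.

## 5 Proof of Theorem 1

The proof has three steps:

1. A log-concave observation preserves the positive correlation of increasing functions.
2. As a consequence, the variance explained by all labels is at most the sum of the variances they explain separately.
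3. We apply this after revealing part of $\mathbf x_0$, and bound what the revealed part is worth.

**Lemma 2 (Correlation inequality).** *Let $U$ be a real random variable with any law. Given $U=u$, let $Y$ have a density $K(y\mid u)$ that is log-concave in $u$. If $h_1,h_2$ are nondecreasing and $h_1(U),h_2(U)\in L^2$, then*
$$\operatorname{Cov}\big(\mathbb E[h_1(U)\mid Y],\ \mathbb E[h_2(U)\mid Y]\big)\ge0 .$$

*Proof.* See Section 6. ∎

**Lemma 3 (Explained variance is subadditive).** *Let $\mathbf x\sim\mathcal N(0,\mathbf I_N)$ and $u_\mu=\mathbf f_\mu^\top\mathbf x$, where the $\mathbf f_\mu$ are unit vectors. Let the labels $y_\mu\sim P_\mu(\cdot\mid u_\mu)$ be conditionally independent, with each $P_\mu$ satisfying (b). Then*
$$\mathbb E\big\|\mathbb E[\mathbf x\mid\mathbf y]\big\|^2\le\sum_\mu\mathbb E\big[\mathbb E[u_\mu\mid y_\mu]^2\big].$$

*Proof.* By Appendix A, we may assume that each $P_\mu$ is positive and smooth in $u$, with a square-integrable score $s_\mu=\partial_u\log P_\mu(y_\mu\mid u_\mu)$. Gaussian integration by parts, at fixed labels, gives
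$$\mathbb E[\mathbf x\mid\mathbf y]=\sum_\mu\mathbf f_\mu\,\mathbb E[s_\mu\mid\mathbf y],\qquad \mathbb E[u_\mu\mid y_\mu]=\mathbb E[s_\mu\mid y_\mu].\tag{7}$$
Taking the inner product of the first identity with $\mathbb E[\mathbf x\mid\mathbf y]$ yields
$$\mathbb E\|\mathbb E[\mathbf x\mid\mathbf y]\|^2=\sum_\mu\mathbb E\big[\mathbb E[u_\mu\mid\mathbf y]\ \mathbb E[s_\mu\mid\mathbf y]\big].$$

Fix $\mu$ and condition on $y_\mu$. Write $\mathbf x=u_\mu\mathbf f_\mu+\mathbf x^\perp$, where $\mathbf x^\perp$ is Gaussian and independent of $(u_\mu,y_\mu)$. Given $u_\mu=u$, the other labels have density
$$\mathbb E_{\mathbf x^\perp}\prod_{\mu'\ne\mu}P_{\mu'}\big(y_{\mu'}\mid\mathbf f_{\mu'}^\top(u\mathbf f_\mu+\mathbf x^\perp)\big).$$
This is log-concave in $u$, because marginals of log-concave functions are log-concave [Pré73].

At fixed $y_\mu$, the score $s_\mu$ is a nonincreasing function of $u_\mu$. Lemma 2, applied to $u_\mu$ and $-s_\mu$, therefore gives
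$$\mathbb E\big[\mathbb E[u_\mu\mid\mathbf y]\,\mathbb E[s_\mu\mid\mathbf y]\ \big|\ y_\mu\big]\le\mathbb E[u_\mu\mid y_\mu]\,\mathbb E[s_\mu\mid y_\mu]=\mathbb E[u_\mu\mid y_\mu]^2 .$$
Averaging and summing over $\mu$ proves the lemma. ∎

We also use an elementary fact. If two estimates have uncorrelated errors, with mean squares $a$ and $w$, then their best convex combination has mean squared error
$$aw/(a+w).\tag{8}$$

*Proof of Theorem 1.* Zero rows can be discarded. The case $V=1$ is Lemma 3. If the rows are orthogonal, the pairs $(u_\mu,y_\mu)$ are independent, and equality follows.

For $V<1$, write $\mathbf x_0=\sqrt{1-V}\,\boldsymbol\zeta+\sqrt V\boldsymbol\xi$ with independent standard Gaussian vectors. Given $\boldsymbol\zeta$, the labels are log-concave observations of the projections of $\boldsymbol\xi$. Applying Lemma 3 conditionally and averaging over $\boldsymbol\zeta$, we get
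$$\tfrac1N\operatorname{mmse}(\mathbf x_0\mid\mathbf y,\boldsymbol\zeta)\ \ge\ V\Big(1-\tfrac1N\sum_\mu G_{\|\mathbf f_\mu\|}(V)\Big).$$
On the other hand, $\boldsymbol\zeta/\sqrt{1-V}$ equals $\mathbf x_0$ plus a Gaussian noise of variance $V/(1-V)$ per coordinate, independent of $(\mathbf x_0,\mathbf y)$. Combining it with $\mathbb E[\mathbf x_0\mid\mathbf y]$ through (8) gives
$$\tfrac1N\operatorname{mmse}(\mathbf x_0\mid\mathbf y,\boldsymbol\zeta)\ \le\ \frac{V\mathcal E}{V+(1-V)\mathcal E}.$$
Comparing the two bounds gives (5). ∎

## 6 A correlation inequality for log-concave likelihoods

We now prove Lemma 2. Up to a constant, each $h_i(U)$ is an $L^2$ limit of nonnegative combinations of indicators of upper half-lines. By bilinearity, it suffices to treat two such indicators.

Two half-lines split $\mathbb R$ into consecutive intervals $I_1<I_2<I_3$, where $I_2$ may be empty. Let $\pi$ be the law of $U$ and $p_i=\pi(I_i)$. The claim becomes
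$$\mathbb E\big[\mathbb P(I_1\mid Y)\,\mathbb P(I_3\mid Y)\big]\le p_1p_3 .$$

We may assume $p_1p_3>0$. For $i=1,3$, let $\pi_i$ be $\pi$ conditioned on $I_i$, and put $K_i(y)=\int K(y\mid u)\,\pi_i(du)$. The density of $Y$ is
$$\bar K(y)=p_1K_1(y)+p_3K_3(y)+\int_{I_2}K(y\mid t)\,\pi(dt),$$
and we must show that $\int K_1K_3/\bar K\,d\nu\le1$.

Fix $y$ with $K_1(y)K_3(y)>0$. By log-concavity, $K(y\mid\cdot)$ is positive on $I_2$. Jensen's inequality for $1/x$ gives
$$\frac{K_1K_3}{\bar K}\le p_1K_3+p_3K_1+\int_{I_2}\iint\frac{K(y\mid u)\,K(y\mid v)}{K(y\mid t)}\,\pi_1(du)\,\pi_3(dv)\,\pi(dt).$$
In the last term $u<t<v$. The points $t$ and $u+v-t$ are thus convex combinations of $u$ and $v$ with opposite weights, and log-concavity gives
$$K(y\mid u)\,K(y\mid v)\le K(y\mid t)\,K(y\mid u+v-t).$$
So the integrand is at most $K(y\mid u+v-t)$, which is a probability density in $y$. Integrating over $y$ bounds the three terms by $p_1$, $p_3$ and $p_2$, whose sum is one. ∎

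## Appendix A. Smoothing the teacher

**Lemma 4.** *If $X\in L^2$ and the law of $(X,Y_n)$ converges to that of $(X,Y)$ in total variation, then $\operatorname{mmse}(X\mid Y_n)\to\operatorname{mmse}(X\mid Y)$.*

*Proof.* The square root of the mmse is 1-Lipschitz in the variable being estimated, for the $L^2$ norm. We may therefore replace $X$ by its projection on a ball of large radius $L$. Estimators can then be restricted to that ball, and each risk changes by at most $4L^2$ times the total variation distance. ∎

Let $P^\varepsilon(y\mid z)=\mathbb E\,P(y\mid z+\sqrt\varepsilon\,\omega)$, with $\omega$ standard Gaussian. A log-concave function on $\mathbb R$ grows at most exponentially and has at most two discontinuities. Hence $P^\varepsilon(y\mid z)\to P(y\mid z)$ for almost every $z$. By Scheffé's lemma and Lemma 4, the errors in Lemma 3 and in (4) converge as $\varepsilon\to0$.

The function $P^\varepsilon(y\mid\cdot)$ is log-concave [Pré73], smooth, and positive unless it vanishes identically. It grows at most exponentially, as does its derivative, which justifies (7). Its score is $s=\mathbb E[\omega\mid y,z]/\sqrt\varepsilon$, so $\mathbb E s^2\le1/\varepsilon$ and $\mathbb E[s\mid z]=0$.

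## Appendix B. Proof of Lemma 1

Absorb $r$ into $P$ and drop the subscript. We have $G<1$, because the posterior of $\xi$ has a density.

Let $H$ be any observation of $z$ in independent Gaussian noise with $\operatorname{Var}(z\mid H)=V$. Then $e(V)=\operatorname{mmse}(z\mid y,H)$. For $V'<V$, we pass from level $V$ to level $V'$ by also observing $H'=z+\omega'$, where $\omega'$ is an independent Gaussian of variance $(1/V'-1/V)^{-1}$. By (8),
$$\frac1{e(V)}-\frac1V=\frac{G(V)}{V(1-G(V))}\quad\text{is nonincreasing in }V.\tag{9}$$
It follows that $e$ is strictly increasing. It also follows that $G>0$, since $G(1)>0$. Finally $e(V)\le V$, so $e(0^+)=0$.

For monotonicity of $G$, take a smoothed teacher with score $s$, and put $a=\mathbb E[z\mid H]$. Integration by parts gives $\mathbb E[z-a\mid y,H]=V\,\mathbb E[s\mid y,H]$. Since $\mathbb E[as]=0$,
$$G(V)=\mathbb E\big[\mathbb E[z\mid y,H]\ \mathbb E[s\mid y,H]\big].$$
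The same identity holds for $G(V')$, with $(H,H')$ in place of $H$. Apply Lemma 2 conditionally on $(y,H)$, to the observation $H'$ and the functions $z$ and $-s$. This gives $G(V')\le G(V)$, and Appendix A removes the smoothing.

Thus $G/(1-G)$ is nondecreasing, while its ratio to $V$ is nonincreasing by (9). This forces continuity. ∎

## Appendix C. Proof of Theorem 2

Absorb $r$ into the teacher.

### C.1 Lower bound

Consider a solution of (3) with $m_x^2/q_x\ge1-E$.

**The weights.** Stein's lemma gives $\mathbb E[\xi X]=\chi_x\sqrt{\hat\chi_{1x}}$ and $\mathbb E[\xi Z]=\chi_z\sqrt{\hat\chi_{1z}}$. Bessel's inequality and (3c) then give $\hat\chi_{2x},\hat\chi_{2z}\ge0$.

We also have $m_x=\chi_x\hat m_{1x}$. This follows from Stein's lemma if $x_0$ is Gaussian, and from linearity of $\eta$ if $f$ is a ridge penalty. Hence $\hat m_{2x}=0$ and $m_x=\hat m_{2z}\mathbb E[\lambda R]$, so $\hat m_{2z}\ne0$.

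Put $w=\hat\chi_{2z}/\hat m_{2z}^2$. Then $B\ge\hat m_{2z}^2\lambda(\lambda+w)$, and the Cauchy–Schwarz and Jensen inequalities give
$$1-E\le\frac{(\mathbb E\lambda R)^2}{\mathbb E[\lambda(\lambda+w)R^2]}\le\bar q:=\mathbb E\Big[\frac{\lambda}{\lambda+w};\ \lambda>0\Big]\le\frac{\alpha}{\alpha+w}.\tag{10}$$

**The labels.** Let
$$\psi=\frac{Z/\chi_z-\hat Q_{1z}H_z}{\hat m_{2z}}-z_0 .$$
By (3c) and the Stein identity, $\mathbb E[\psi z_0]=\mathbb E[\psi\xi]=0$ and $\mathbb E\psi^2=w$. Moreover, $z_0+\psi$ is a function of $(y,H_z)$.

Let $V=\operatorname{Var}(z_0\mid H_z)$. For $0<v\le V$, add an independent Gaussian observation $H'$ of $z_0$ that brings the conditional variance down to $v$. The error of $\mathbb E[z_0\mid H_z,H']$ is linear in $z_0$, $\xi$ and the new noise, so it is uncorrelated with $\psi$. By (8), $e(v)\le vw/(v+w)$, that is,
$$\frac v{v+w}\le G(v)\qquad(0<v\le V).\tag{11}$$

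We claim that $w>0$. If $V>0$, this follows from (11) and $G<1$. Suppose that $V=w=0$. Then $H_z=\hat m_{1z}z_0/\hat Q_{1z}$ with $\hat m_{1z}\neq0$, and $Z=m_zz_0$ almost surely. Since $H_z$ has a density given $y$, we get $\eta'(H_z)=m_z\hat Q_{1z}/\hat m_{1z}$ almost surely. Thus $\chi_z=m_z/\hat m_{1z}$, which gives $\hat m_{2z}=0$, a contradiction.

**The matrix.** Let $\hat{\mathbb E}$ denote expectation under the spectrum of $\mathbf F\mathbf F^\top$. This law is $\alpha^{-1}$ times the law of $\lambda$ on $(0,\infty)$, with the remaining mass at zero, and $\hat{\mathbb E}\lambda=1$.

Put $T=\lambda R/\chi_z-1$, with $T=-1$ at $\lambda=0$. Equations (3b) and (3c) give $\hat{\mathbb E}T=0$ and $\hat m_{1z}=\hat m_{2z}\hat{\mathbb E}[\lambda T]$. They also give $q_z/\chi_z^2\ge\hat m_{2z}^2\hat{\mathbb E}[(\lambda+w)(1+T)^2]$, and hence
$$\hat m_{1z}^2+\hat\chi_{1z}=\frac{q_z}{\chi_z^2}-2\hat m_{1z}\hat m_{2z}-\hat m_{2z}^2(1+w)\ \ge\ \hat m_{2z}^2\,\hat{\mathbb E}[(\lambda+w)T^2].$$
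Let $\kappa=1/\hat{\mathbb E}[(\lambda+w)^{-1}]$, so that $\kappa\le1+w$. Since $\hat{\mathbb E}T=0$, the Cauchy–Schwarz inequality gives
$$(\hat{\mathbb E}\lambda T)^2=\big(\hat{\mathbb E}[(\lambda+w-\kappa)T]\big)^2\le(1+w-\kappa)\,\hat{\mathbb E}[(\lambda+w)T^2].$$
Now $1-V=\hat m_{1z}^2/(\hat m_{1z}^2+\hat\chi_{1z})$, read as zero if $H_z=0$. Therefore $\kappa\le V+w$, and
$$\bar q=\alpha\Big(1-\frac w\kappa\Big)\le\frac{\alpha V}{V+w}.\tag{12}$$
In particular, $V>0$.

**Conclusion.** Let $v=V(E)$, as defined in Section 3.

- If $V\le v$, then (10)–(12) and Lemma 1 give $1-E\le\alpha G(V)\le\alpha G(v)$.
- If $V>v$, then $v<1$ and $e(v)=E$. Now (11) gives $w\ge E/G(v)$, while (10) gives $w\le\alpha E/(1-E)$.

In both cases $\alpha\ge(1-E)/G(v)$.

### C.2 Attainment

Take the $r$ that minimizes $\alpha_{\rm K}$. Put $V=V(E)$, $\alpha=(1-E)/G(V)$ and $d=G(V)/e(V)$. If $V=1$, then $\alpha\le1$, and we let $\lambda$ be Bernoulli with mean $\alpha$. If $V<1$, then $\alpha>1$, and we let $\lambda=\alpha$. Choose
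$$\hat Q_{2x}=1,\qquad \hat m_{2x}=\hat\chi_{2x}=0,\qquad \hat Q_{2z}=\hat m_{2z}=\hat\chi_{2z}=d .$$
In both cases, the spectral averages in (3a) and (3b) give
$$m_x=q_x=1-\chi_x=1-E,\qquad m_z=q_z=1-\chi_z=1-e(V).$$
Then (3c) gives
$$\hat Q_{1x}=\hat m_{1x}=\hat\chi_{1x}=1/E-1,\qquad \hat Q_{1z}=1/V,\qquad \hat m_{1z}=\hat\chi_{1z}=1/V-1 .$$
With $f(x)=x^2/2$ we have $X=(1-E)H_x$, and (3a) holds.

For (3b), note that $z_0\mid H_z\sim\mathcal N(H_z,V)$. Let $\eta_y(h)$ be the posterior mean of $z\sim\mathcal N(h,V)$ given the label $y$. Its derivative is the posterior variance divided by $V$. This lies in $[0,1]$, because a log-concave reweighting of a Gaussian does not increase its variance [BL76].

A nondecreasing 1-Lipschitz map of $\mathbb R$ is the proximal operator of a proper closed convex function [Mor65]. We can thus choose $g$ with $\eta_{Vg(\cdot,y)}=\eta_y$. Then $Z=\mathbb E[z_0\mid y,H_z]$, which gives $m_z=q_z=1-e(V)$ and $\chi_z=e(V)$. So (3b) holds, and $\sin^2\theta=E$. ∎

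## Appendix D. Proof of Theorem 3

### D.1 The linear teacher

Take $y=z+\sqrt\Delta\,\omega$ with $\Delta=E/(1-E)$. Then $G_1(V)=V/(V+\Delta)$, so $\alpha_{\rm G}(E)=2-E$ and $\alpha_{\rm K}(E)=1$. Corollary 1 gives $\alpha_{\rm opt}(E)=1$.

### D.2 A staircase teacher

The construction interleaves measurements, in the spirit of staggered quantizers [Vai93]. The teacher is informative on a fraction $1/k$ of the line, and the design ensures that each coordinate receives exactly one informative label.

For $\varepsilon>0$, set
$$W=\{t\ne0:\ \log|t|\in[0,\varepsilon/k)+\varepsilon\mathbb Z\},\qquad \varphi(t)=\int_0^t\mathbf 1_W,\qquad y=\varphi(z+\sqrt\Delta\,\omega).$$
Let $\mathcal S=\{r_j=e^{-j\varepsilon/k}:0\le j<k\}$. For each $t\ne0$, exactly one of the points $r_jt$ lies in $W$. Therefore $\sum_j\varphi(r_jt)/r_j=t$.

**The design.** Let $\mathbf F$ have the $kN$ rows $r_j\mathbf e_i$, and estimate $x_{0,i}$ by $\sum_jy_{ij}/r_j$. The error divided by $\sqrt\Delta$ is bounded by $\sum_j|\omega_{ij}|/r_j$. As $\Delta\to0$, it converges almost surely to $\omega_{ij}/r_j$, where $j$ is the index with $r_jx_{0,i}\in W$. By dominated convergence, $E_\Delta=\mathcal E(\mathbf F)$ satisfies
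$$\limsup_{\Delta\to0}E_\Delta/\Delta\le e^{2\varepsilon},\qquad \alpha_{\rm opt}(E_\Delta)\le k .$$

**The replica curve.** Fix $v>0$ and take $V=v\Delta$ in (4). With probability tending to one as $\Delta\to0$,
$$\frac{y-\varphi(r\sqrt{1-V}\zeta)}{\sqrt\Delta}=\mathbf 1_W(r\zeta)\,(r\sqrt v\,\xi+\omega).$$
Let $p=\max_{r\in\mathcal S}\mathbb P(r\zeta\in W)$. Lemma 4 gives
$$\lim_{\Delta\to0}G_r(v\Delta)=\mathbb P(r\zeta\in W)\,\frac{r^2v}{r^2v+1}\le\frac{pv}{v+1}.$$
The $k$ probabilities $\mathbb P(r_j\zeta\in W)$ sum to one. They differ by at most the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(0,e^{-2\varepsilon})$. Hence $p\to1/k$ as $\varepsilon\to0$.

Choose $v>(1-1/k)^{-1/2}$, which is equivalent to $v\big(1-\frac{v}{k(v+1)}\big)>1$. For small $\varepsilon$ we then have $v\big(1-\frac{pv}{v+1}\big)>e^{2\varepsilon}$. For small $\Delta$, it follows that $e_r(v\Delta)>E_\Delta$, and so $V_r(E_\Delta)<v\Delta$, for every $r\in\mathcal S$. By Lemma 1,
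$$\liminf_{\Delta\to0}\alpha_{\rm K}(E_\Delta)\ge(1+1/v)/p .$$
Taking $v$ close to $(1-1/k)^{-1/2}$, then $\varepsilon$ small, then $\Delta$ small proves (ii).

For $k=2$, take instead $W=(0,\infty)$ and the rows $\pm\mathbf e_i$. Then $\varphi(t)-\varphi(-t)=t$, and the same argument applies with $p=1/2$ and $\varepsilon=0$.

### D.3 A biased sign teacher

Let $j(u)=\gamma(u)/(\Phi(u)\Phi(-u))$ and $u=(b-\sqrt{1-V}\zeta)/\sqrt V$. Direct computation gives $G(V)=\mathbb E[\gamma(u)j(u)]$. Here $\gamma(u)/\sqrt V$ is the density of $z$ at $b$ given $\zeta$, and $\xi\mid z=b$ has law $\mathcal N(\sqrt Vb,1-V)$. Bayes' rule therefore gives
$$G(V)=\sqrt V\,\gamma(b)\ \mathbb E\,j\big(\sqrt V\,b+\sqrt{1-V}\,\zeta\big).\tag{13}$$

We have $j(u)=h(u)+h(-u)$, where $h(u)=\gamma(u)/\Phi(-u)>u$ is convex [Sam53]. Thus $j$ is even and convex. Moreover, $h''(u)$ is the third central moment of a Gaussian conditioned to exceed $u$. That law is log-concave with variance at most one, so $j''\le2C$ for an absolute constant $C$.

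Take $b\ge\max(4C,3)$, and write $G_*=G(1)=\gamma(b)j(b)$ and $p_b=\Phi(-b)$. Then $G_*\ge h(b)^2p_b>9p_b$. The expectation in (13) is at most $j(b)+C(1-V)$, so
$$G(V)\le G_*\sqrt V\Big(1+\frac{1-V}4\Big)\le G_*\Big(1-\frac{1-V}4\Big).\tag{14}$$

**The design.** Use all the rows $\mathbf e_i$, and add the row $-\mathbf e_i$ for a fraction $\alpha-1\in(0,1]$ of the indices. A coordinate measured twice has explained variance $2\gamma(b)^2/p_b=2G_*(1-p_b)$. The design thus has
$$1-\mathcal E(\mathbf F)=D(\alpha):=G_*\big(\alpha-2(\alpha-1)p_b\big)\ge G_* .$$

**The replica curve.** Let $\alpha=\alpha_{\rm K}(E)\in(1,2]$ and $V=V(E)$. Then $1-E=\alpha G(V)$ and $E=V(1-G(V))$. Suppose that $1-E\ge D(\alpha)$. Then
$$1-V=\frac{(\alpha-1)G(V)}{1-G(V)}\ge\frac{\alpha-1}\alpha\,G_* .$$
By (14), $1-E\le G_*\big(\alpha-(\alpha-1)G_*/4\big)$. This is less than $D(\alpha)$ because $G_*>8p_b$, a contradiction.

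Hence $1-E<D(\alpha)$. By continuity of $D$, some rational aspect ratio below $\alpha$ already achieves error $E$. ∎

## Appendix E. Proof of Corollary 2

For the sign teacher, $G_r=G$ does not depend on $r>0$. By (13) with $b=0$, and since $j$ is even and convex, $G(V)\le c\sqrt V$. In fact $G(V)\sim c\sqrt V$ as $V\to0$.

Write $L_V(\mathcal E)$ for the right side of (5), which is convex and decreasing in $\mathcal E$. Reveal the support $I$ of $\mathbf x_0$, and let $\mathcal E_I$ be the resulting error per nonzero coordinate. Theorem 1, applied to the columns in $I$, gives $MG(V)\ge|I|\,L_V(\mathcal E_I)$.

Revealing $I$ can only lower the error, so $\mathbb E[\,|I|\,\mathcal E_I]\le\rho NE$. Jensen's inequality with weights $|I|/(\rho N)$ then gives $MG(V)\ge\rho NL_V(E)$. Taking $V=E$ yields
$$\alpha c\sqrt E\ \ge\ \rho\,\frac{1-E}{2-E}.\qquad∎$$
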